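\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\av}[1]{\langle#1\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remarks}
\newtheorem*{rmk1}{Remark}

\title{Singular Sturm-Liouville Problems with Zero Potential:\\ A Short Proof of the Discreteness Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a probability density on an interval. Richthofer and Wiskott showed that the Neumann problem for $-(Kpg')'=\lambda pg$ has discrete spectrum if $\abs{(\sqrt K)'+\sqrt K\,p'/p}\to\infty$ at the singular endpoints, and they stated a converse. Their proof rests on a theorem of Romanov and Woracek about canonical systems.

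We give a short, self-contained proof. A function is pinned to zero at finitely many quantiles of $p$, and each resulting piece is compared with its own dilate. This one estimate does the work that is usually divided among a weighted Hardy inequality, a compact embedding and a gluing argument. It also gives the sharp integral criterion. The converse is proved under fewer side conditions. It must be read as a statement about the upper limit, or about the limit where that exists, as an example shows.

The problem comes from Slow Feature Analysis (SFA). We also prove the other properties needed there: self-adjointness, equality of eigenvalues and delta values, the number of zeros, and interlacing. These need no classification of endpoints and no assumption on how the coefficients behave at the boundary.
\end{abstract}

\section{Introduction}
Slow Feature Analysis \cite{WS} looks for those functions of an input signal that change most slowly in time. For statistically independent sources it leads to one Sturm-Liouville problem per source \cite{SZW}. Richthofer and Wiskott \cite{RW} studied the case where this problem is singular. Their main theorem (\cite{RW}, Theorem 5, with Corollary 4) is an explicit criterion for a discrete spectrum. In their Summary they combine it with self-adjointness, oscillation and the identity between eigenvalues and delta values.

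Our aim is a simpler proof of these results. Section \ref{sec:interlace} treats interlacing. Section \ref{sec:quantile} introduces the coordinate used in the rest of the paper. Section \ref{sec:justify} proves the properties that hold with or without a discrete spectrum. The main theorem is Theorem \ref{thm:main} in Section \ref{sec:discrete}, and the step that shortens its proof is Lemma \ref{lem:pin}. A reader interested only in discreteness needs Section \ref{sec:quantile}, the first assertion of Lemma \ref{lem:form}, and Section \ref{sec:discrete}.

\subsection{SFA for a Single Source}
A source takes values in $I=(a,b)$, where $-\infty\le a<b\le\infty$. It has probability density $p(s)$ and conditional mean square velocity $K(s)$. Our standing assumptions are
\[
p,K>0\ \text{almost everywhere},\qquad \int_I p=1,\qquad \frac1{Kp}\in L^1_{\mathrm{loc}}(I).
\]
Functions are real valued. We write $\av{\cdot,\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L^2(I,p\,ds)$, and $AC_{\mathrm{loc}}$ for the locally absolutely continuous functions.

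\begin{definition}[delta value and harmonics]
Put
\[
E(f,g)=\int_I f'g'Kp\,ds,\qquad E(f)=E(f,f),
\]
and let $\F$ be the space of all $f\in AC_{\mathrm{loc}}$ for which $\norm f$ and $E(f)$ are finite. The number $E(f)$ is the delta value of $f$. Starting from $g_0=1$, the $i$th harmonic $g_i$ minimizes $E$ among the unit vectors in $\F$ orthogonal to $g_0,\dots,g_{i-1}$.
\end{definition}

\subsection{The Sturm-Liouville Operator}
\begin{definition}[Neumann operator]
The flux of $g$ is $u=Kpg'$, and a stationary point of $g$ is a zero of $u$. The operator
\[
\D g=-\frac1p\,(Kpg')'
\]
is defined on all $g$ such that $g,u\in AC_{\mathrm{loc}}$, both $\norm g$ and $\norm{\D g}$ are finite, and $u\to0$ at $a$ and at $b$.
\end{definition}

Up to normalization, this covers every equation $-(ry')'=\lambda wy$ with positive coefficients and integrable weight: take $p=w$ and $K=r/w$. An endpoint is \emph{regular} if it is finite and $p$, $K$ have finite positive limits there, and \emph{singular} otherwise. All we use about a regular endpoint is that $1/(Kp)$ is integrable near it.

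Beyond real analysis we use three textbook results. The first is uniqueness for linear initial value problems with locally integrable coefficients. The second is the representation theorem for forms (\cite{Kato}, Chapter VI, \S2). Let $E$ be a non-negative symmetric form on a dense subspace $\F$ of a Hilbert space, and let $E$ be closed, i.e.\ let $\F$ be complete for $\norm f^2+E(f)$. Then
\begin{equation}\label{eq:A}
Ag=h\quad:\Longleftrightarrow\quad g\in\F\ \text{ and }\ E(g,f)=\av{h,f}\ \text{ for all } f\in\F
\end{equation}
defines a self-adjoint operator $A\ge0$, with $\F=\dom A^{1/2}$ and $E(f)=\norm{A^{1/2}f}^2$.

The third is the spectral theorem. If $S_\lambda\subset\F$ is the spectral subspace of $A$ for $[0,\lambda]$, it gives
\begin{align}
E(f)&\le\lambda\norm f^2 &&\text{for } f\in S_\lambda,\label{eq:low}\\
E(f)&\ge\lambda\dist(f,S_\lambda)^2 &&\text{for } f\in\F,\ \text{strictly if } f\notin S_\lambda.\label{eq:high}
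\end{align}
Let $\sigma_0$ be the bottom of the essential spectrum. Then $S_\lambda$ is finite-dimensional for $\lambda<\sigma_0$. The spectrum is discrete, i.e.\ $\sigma_0=\infty$, exactly when every $S_\lambda$ is finite-dimensional.

\section{Interlacing of Zeros and Stationary Points}\label{sec:interlace}
The eigenvalue equation is the system
\begin{equation}\label{eq:system}
g'=\frac u{Kp},\qquad u'=-\lambda pg .
\end{equation}
Monotonicity of the flux is used in \cite{SZW} for the first harmonic and in \cite{RW} for the higher ones. We use the same idea, treating $g$ and $u$ symmetrically.

\begin{lem}[zeros and stationary points alternate]\label{lem:interlace}
(cf.\ \cite{RW}, Theorem 1)

Let $(g,u)$ be a non-trivial solution of \eqref{eq:system} with $\lambda>0$.
\begin{enumerate}
\item $g$ and $u$ have no common zero in $I$. Every zero of either function is an isolated sign change, and between two zeros of one lies a zero of the other.
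\item Suppose $u\to0$ at an endpoint $c$, and $g$ has no zero between $c$ and some $\xi\in I$. Then $u$ has no zero there either, and $\abs g$ strictly increases towards $c$.
\end{enumerate}
\end{lem}
\begin{rmk1}
The proof uses only that $\lambda p$ is positive. It therefore also applies with a potential $q<\lambda p$.
\end{rmk1}

\begin{proof}[Proof of Lemma \ref{lem:interlace}]
Uniqueness for \eqref{eq:system} excludes a common zero. By \eqref{eq:system}, each of $g,u$ is strictly monotonic on any interval where the other has no zero. This gives Statement 1. For Statement 2 we may assume $c=a$ and $g>0$ on $(a,\xi)$. Then $u$ strictly decreases from $0$, so $u<0$ and $g$ strictly decreases on $(a,\xi)$.
\end{proof}

\section{Singular SFA in the Quantile Coordinate}\label{sec:quantile}
The substitution
\[
t=\int_a^s p,\qquad k(t)=K(s)\,p(s)^2
\]
appears in Section 3 of \cite{RW}, where it is set aside because the new problem is still singular. Its benefit for us is that the weight becomes Lebesgue measure, which scales exactly under dilations.

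Since $p>0$ almost everywhere, $s\mapsto t$ is an increasing bijection from $I$ onto $(0,1)$ that is locally absolutely continuous in both directions. From $dt=p\,ds$ we get Table \ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{r|cccc}
\textbf{variable} & $\norm g^2$ & $E(g)$ & \textbf{flux} & $\D g$\\ \hline
$s\in I$ & $\int g^2p\,ds$ & $\int g'^2Kp\,ds$ & $Kpg'$ & $-(Kpg')'/p$\\
$t\in(0,1)$ & $\int g^2\,dt$ & $\int kg'^2\,dt$ & $kg'$ & $-(kg')'$
\end{tabular}
\caption{The same objects in both coordinates. A prime is the derivative in the variable of its row.}\label{tab}
\end{table}

The proofs below use the variable $t$. The reflection $t\mapsto1-t$ exchanges the endpoints, so it suffices to argue at $t=0$.

We have $dt/k=ds/(Kp)$, so $R(x,y)=\int_x^y dt/k$ is finite for $0<x<y<1$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:CS}
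\big(f(x)-f(y)\big)^2\le R(x,y)\int_x^y kf'^2\qquad(f\in\F).
\end{equation}
Define the \emph{ramp} $\chi_{x,y}\in\F$ to be $1$ on $(0,x]$, $R(t,y)/R(x,y)$ for $x<t<y$, and $0$ on $[y,1)$. Then
\begin{equation}\label{eq:ramp}
E(f,\chi_{x,y})=\frac{f(x)-f(y)}{R(x,y)},\qquad E(\chi_{x,y})=\frac1{R(x,y)},\qquad\norm{\chi_{x,y}}^2\ge x .
\end{equation}

\section{Self-Adjointness, Delta Values and Zeros in the Singular Case}\label{sec:justify}
In \cite{RW}, self-adjointness and the number of zeros are drawn from the limit point/limit circle theory presented in \cite{Zettl}. The identity for the delta values is obtained from a case analysis at the boundary, under additional hypotheses. Here only the standing assumptions are needed. In particular, finiteness of the delta values is a conclusion.

\begin{thm}[harmonics below the essential spectrum]\label{thm:zeros}
(contains \cite{RW}, Lemma 1, Theorem 2, Corollary 2 and the SFA delta value statements of Corollary 3)

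The operator $\D$ is self-adjoint and non-negative. Its eigenvalues below $\sigma_0$ are simple. List them as $0=\lambda_0<\lambda_1<\dots$, with normalized eigenfunctions $g_i$. For $i\ge1$:
\begin{enumerate}
\item $g_i$ is the $i$th harmonic, and its delta value is $\lambda_i$.
\item $g_i$ has exactly $i$ zeros in $I$.
\item $g_i$ has one stationary point between any two consecutive zeros and no other in $I$. In particular, $g_1$ is strictly monotonic.
\end{enumerate}
\end{thm}

The singular endpoints are dealt with once, in the next lemma. The form method and the maximum principle in its proof are standard. For the regular case compare \cite{RBI}.

\begin{lem}[$\D$ is the operator of the form $E$]\label{lem:form}
The form $E$ on $\F$ is densely defined and closed, and its operator $A$ from \eqref{eq:A} equals $\D$. Moreover, if $g\in\dom\D$ has flux $u$ and $f\in\F$, then $fu\to0$ at both endpoints.
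\end{lem}
\begin{rmk1}
The case $f=g$ contains Lemma 3 of \cite{RW}. We do not need the auxiliary limit $pg^2\to0$ of their Lemma 4. Where $p\to0$ and $K\abs{p'}/p\to\infty$, it follows as in \cite{RW} from L'H\^opital's rule, since in the variable $s$ we have $(g^2)'/(1/p)'=-2gu\,p/(Kp')\to0$.
\end{rmk1}

\begin{proof}[Proof of Lemma \ref{lem:form}]
As $y\downarrow x$, the ramp $\chi_{x,y}$ tends in $L^2$ to the indicator of $(0,x)$, so $\F$ is dense. If $f_n\to f$ and $\sqrt k f_n'\to\varphi$ in $L^2$, then $f_n'\to\varphi/\sqrt k$ in $L^1_{\mathrm{loc}}$. Hence $f\in AC_{\mathrm{loc}}$ and $\sqrt kf'=\varphi$, so $E$ is closed.

Let $g\in\dom A$. Take $f=\chi_{x,y}$ in \eqref{eq:A} and let $y\downarrow x$. By \eqref{eq:ramp},
\[
\int_0^x Ag=-k(x)g'(x)\qquad\text{for almost every }x .
\]
Taking $f=1$ gives $\int_0^1Ag=0$. So the flux is absolutely continuous and vanishes at both ends, and $\D g=Ag$.

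Conversely, let $g\in\dom\D$. Since $A+1$ is onto, there is $\tilde g\in\dom A$ with $(\D+1)(g-\tilde g)=0$. The flux $U$ of $g-\tilde g$ satisfies $U'=g-\tilde g$ and $U''=U/k$, and it tends to $0$ at both ends. On a component of $\{U>0\}$ it would be convex with boundary values $0$, which is impossible. The same holds for $-U$. Thus $U=0$ and $g=\tilde g$, which proves $A=\D$.

Finally, apply \eqref{eq:A} with the test function $t\mapsto f(\min(t,x))$. Since $\int_x^1\D g=u(x)$, we get
\[
f(x)u(x)=\int_0^x\big(kg'f'-f\,\D g\big).
\]
The integrand lies in $L^1(0,1)$ and has total integral $0$ by \eqref{eq:A}. So both limits vanish.
\end{proof}

With the boundary terms gone, the classical arguments of Sturm and Courant apply as on a compact interval (see \cite{CH}, Chapter VI, and \cite{Simon}).

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
By Lemma \ref{lem:form}, $\D=A$ is self-adjoint and non-negative, and its kernel consists of the constants. If $\D f=\mu f$ and $\D g=\lambda g$, the Wronskian $W=f\,kg'-g\,kf'$ satisfies
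\begin{equation}\label{eq:W}
W'=(\mu-\lambda)fg,\qquad W(0+)=W(1-)=0,
\end{equation}
again by Lemma \ref{lem:form}. For $\mu=\lambda$ this gives $W=0$, so $f$ and $g$ are proportional by uniqueness. Hence the eigenvalues are simple, and $\dim S_{\lambda_i}=i+1$.

\emph{Statement 1.} By \eqref{eq:A}, $E(g_i)=\av{\D g_i,g_i}=\lambda_i$. Minimality follows from \eqref{eq:high} with $\lambda\uparrow\lambda_i$.

\emph{Statement 2.} Call the components $J$ of $\{g_i\ne0\}$ nodal intervals. The functions $g_i1_J$ lie in $\F$, and \eqref{eq:A} gives
\[
E(g_i1_J)=E(g_i,g_i1_J)=\lambda_i\norm{g_i1_J}^2 .
\]
The intervals are disjoint, so $E(f)=\lambda_i\norm f^2$ on the span of these functions. By \eqref{eq:high}, no non-zero element of the span is orthogonal to $S_{\lambda_i}$. Hence there are at most $i+1$ nodal intervals. The zeros are isolated, so there are at most $i$ of them.

By induction, $f=g_{i-1}$ has $i$ nodal intervals. Suppose that $g=g_i$ has no zero in one of them, $(x,y)$, and choose signs so that $f,g>0$ there. By \eqref{eq:W}, $W$ strictly decreases on $(x,y)$. But $W(x+)\le0$: either $x=0$, or $f(x)=0$ and $kf'\ge0$ at $x$. Likewise $W(y-)\ge0$. This is a contradiction, so $g_i$ has at least $i$ zeros.

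\emph{Statement 3} now follows from Lemma \ref{lem:interlace}.
\end{proof}

\section{Discreteness of the Spectrum}\label{sec:discrete}
Following an answer by Remling \cite{Remling}, the proof in \cite{RW} rewrites the problem as a canonical system and applies the theorem of Romanov and Woracek \cite{RoWo}. This yields condition (c) below, to which L'H\^opital's rule is then applied repeatedly.

Condition (b) is older and goes back to Kac and Krein \cite{KK}. See \cite{CR,Chen} for extensions and \cite{Lab} for a simplified proof of necessity. Remling and Scarbrough \cite{RS} prove a version by oscillation theory for Pr\"ufer angles. The shortest earlier proof of sufficiency known to us has three steps (see e.g.\ \cite{OK}):
\begin{itemize}
\item prove the two-weight Hardy inequality near the endpoints, by inserting a suitable auxiliary weight into H\"older's inequality \cite{Muck,GP};
\item prove a compact embedding on interior intervals;
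\item glue the two by approximation with compact operators or by the decomposition principle.
\end{itemize}
Under a pointwise hypothesis an integration by parts can replace the first step, but the other two remain. Lemma \ref{lem:pin} below replaces all three.

\begin{thm}[integral criteria for a discrete spectrum]\label{thm:integral}
(from \cite{KK} and \cite{Remling}; cf.\ \cite{RW}, Theorem 4)

Fix $s_0\in I$ and put $v(s)=\int_{s_0}^s1/(Kp)$. The following are equivalent:
\begin{enumerate}
\item[(a)] The spectrum of $\D$ is discrete.
\item[(b)] $\displaystyle\lim_{s\to c}\;v(s)\int_s^cp=0$ at every singular endpoint $c$.
\item[(c)] $\displaystyle\lim_{s\to c}\;\int_{s_0}^spv^2\int_s^cp=0$ at every singular endpoint $c$.
\end{enumerate}
\end{thm}
\begin{rmk1}
Theorem 4 of \cite{RW} lists integrability of the weight as part of the criterion. It has to be taken as a hypothesis, which it is in SFA. For $w=r=e^{s^2}$ on $\mathbb R$, multiplication by $e^{s^2/2}$ turns the operator into $-d^2/ds^2+s^2+1$, whose spectrum is discrete.
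\end{rmk1}

\begin{lem}[pinning at quantiles]\label{lem:pin}
Let $n$ be even, and suppose that
\begin{equation}\label{eq:B}
t\,R(t,\tfrac12)\le B\quad\text{and}\quad t\,R(\tfrac12,1-t)\le B\qquad\text{for }0<t<\tfrac1n .
\end{equation}
If $f\in\F$ vanishes at $\frac1n,\frac2n,\dots,\frac{n-1}n$, then $\norm f^2\le6B\,E(f)$.
\end{lem}
\begin{rmk}
On a single cell this is the two-weight Hardy inequality \cite{Muck}, with $6$ in place of the optimal constant $4$. Comparing a function with its values on another scale and absorbing the result is a device known from fractional Hardy inequalities, cf.\ \cite{Dyda}. Counting eigenvalues by finitely many linear constraints is classical \cite{CH}. Our contribution is to combine the two in the quantile coordinate, where one computation covers interior cells, regular ends and singular ends.
\end{rmk}

\begin{proof}[Proof of Lemma \ref{lem:pin}]
It suffices to prove the inequality on each of the $n$ cells $(x,x+\frac1n)$, and by reflection we may assume that the cell lies in $(0,\frac12)$. Put $F(t)=f(x+t)$ and $e(t)=(kf'^2)(x+t)$ for $0<t<\frac1n$, and extend both by zero to $t\ge\frac1n$. For $t<\frac1n$, apply \eqref{eq:CS} to the points $x+t$ and $x+\min(4t,\frac1n)$. Both lie in $[t,\frac12]$, and $f(x+\frac1n)=0$, so
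\[
\big(F(t)-F(4t)\big)^2\le\frac Bt\int_t^{4t}e .
\]
This is trivially true for $t\ge\frac1n$ as well. In $L^2(0,\infty)$ we have $\norm{F(4\,\cdot)}=\frac12\norm F<\infty$. The triangle inequality and Fubini's theorem now give
\[
\tfrac14\norm F^2\;\le\;\norm{F-F(4\,\cdot)}^2\;\le\;B\int_0^\infty e(\tau)\int_{\tau/4}^{\tau}\frac{dt}t\,d\tau\;=\;B\log4\int_0^\infty e ,
\]
and $4\log4<6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:integral}]
At a regular endpoint $v$ is bounded, so the limits in (b) and (c) vanish there too. Changing $s_0$ adds a constant to $v$, which affects neither condition because $p$ is integrable. So let $s_0$ correspond to $t=\frac12$, and put $V(t)=R(t,\frac12)$. At $t=0$ the conditions read
\[
\text{(b)}\quad tV(t)\to0,\qquad\qquad\text{(c)}\quad t\int_t^{1/2}V^2\to0 .
\]

\emph{(b) $\Rightarrow$ (a).} Given $\lambda>0$, choose an even $n$ so that \eqref{eq:B} holds with $6B\lambda<1$. By Lemma \ref{lem:pin} and \eqref{eq:low}, an element of $S_\lambda$ that vanishes at the $n-1$ points $j/n$ is zero. Hence $\dim S_\lambda\le n-1$.

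\emph{(a) $\Rightarrow$ (b).} This is the usual test with ramps. Given $\lambda>0$, take an orthonormal basis $\varphi_1,\dots,\varphi_m$ of $S_\lambda$, and choose $y\in(0,\frac12)$ with $\sum_j\int_0^y\varphi_j^2\le\frac12$. For $t<y$ the ramp $\chi=\chi_{t,y}$ vanishes outside $(0,y)$, so $\sum_j\av{\chi,\varphi_j}^2\le\frac12\norm\chi^2$. By \eqref{eq:high} and \eqref{eq:ramp},
\[
\frac1{R(t,y)}=E(\chi)\ge\frac\lambda2\norm\chi^2\ge\frac{\lambda t}2 .
\]
Since $V(t)=R(t,y)+V(y)$, we get $\limsup_{t\to0}tV(t)\le2/\lambda$ for every $\lambda>0$.

\emph{(b) $\Leftrightarrow$ (c).} If $V^2=o(t^{-2})$, then $\int_t^{1/2}V^2=o(t^{-1})$. Conversely, $V$ decreases, so $t^2V(2t)^2\le t\int_t^{2t}V^2$ for $t<\frac14$.
\end{proof}

We come to the main theorem. It concerns the quantity
\[
Q=\big(\sqrt K\big)'+\sqrt K\,\frac{p'}p ,
\]
with derivatives taken in $s$. As the formula presupposes, $p$ and $K$ are positive and differentiable near any endpoint at which $Q$ is considered.

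\begin{thm}[pointwise criterion for a discrete spectrum]\label{thm:main}
(from \cite{RW}, Theorem 5, with fewer hypotheses)
\begin{enumerate}
\item If $\abs Q\to\infty$ at every singular endpoint, the spectrum of $\D$ is discrete.
\item Let the spectrum be discrete, and let $c$ be a singular endpoint with $\liminf_{s\to c}\sqrt K\,p=0$. Then $\limsup_{s\to c}\abs Q=\infty$. In particular, if $\abs Q$ has a limit in $[0,\infty]$ at $c$, that limit is $\infty$.
\end{enumerate}
\end{thm}
\begin{rmk1}
In \cite{RW}, $p$ is also assumed to have a limit at $c$. For necessity they assume $\sqrt K\,p\to0$, together with either divergence of $\int^cpv^2$ or, for infinite $c$, finite limits of $Kp$ and $\abs{K(\sqrt p)'}$. Statement 2 covers both cases.
\end{rmk1}

\begin{corr}[criterion in terms of the density alone]\label{cor:simple}
(from \cite{RW}, Corollary 4, with no condition on $K'$)

Let $p$ be positive and differentiable near the singular endpoints.
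\begin{enumerate}
\item If $\liminf K>0$ and $\abs{p'}/p\to\infty$ at every singular endpoint, the spectrum is discrete.
\item If the spectrum is discrete and $K$ is bounded near an infinite endpoint $c$, then $\limsup_{s\to c}\abs{p'}/p=\infty$.
\end{enumerate}
\end{corr}

The necessity statements in \cite{RW} are written with $\lim$, and their derivation by L'H\^opital's rule takes for granted that this limit exists. Without that proviso they are false. Take
\[
I=\mathbb R,\qquad K=1,\qquad p(s)=C\exp\big(-s^2+\sin(s^2)\big).
\]
A Gaussian density satisfies the hypothesis of Theorem \ref{thm:main}, Statement 1, and hence condition (b). Our $p$ lies between two constant multiples of a Gaussian, so it satisfies (b) too, and the spectrum is discrete. The side conditions of \cite{RW} hold, since $p$, $p'$ and $(\sqrt p)'$ tend to $0$. Yet $Q=p'/p=-2s\,(1-\cos(s^2))$ has arbitrarily large zeros. So the upper limit cannot be replaced by a limit.

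\begin{proof}[Proof of Corollary \ref{cor:simple}]
By condition (b), discreteness for a coefficient $K_1$ implies discreteness for every $K_2\ge\varepsilon K_1$, where $\varepsilon>0$. In Statement 1 we may therefore replace $K$ by $1$ near the singular endpoints, and in Statement 2 near $c$. Then $Q=p'/p$ there, and Theorem \ref{thm:main} applies. For Statement 2, note that $\liminf p=0$ at an infinite endpoint because $p$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $h=\sqrt k=\sqrt K\,p$. Then
\[
Q=\frac1p\,\frac{d}{ds}\big(\sqrt K\,p\big)=\frac{dh}{dt}.
\]
We place the endpoint at $t=0$ and check condition (b), that is, $tV(t)\to0$ for $V(t)=\int_t^{1/2}h^{-2}$.

\emph{Statement 1.} Fix $M>0$. Near $0$ we have $\abs{h'}\ge M$, and $h'$ has constant sign because derivatives have the intermediate value property. If the sign is positive, then $h(t)\ge Mt$ by the mean value theorem and $h>0$. If it is negative, then $h$ stays away from zero as $t\to0$, so again $h(t)\ge Mt$ for small $t$. Hence $\limsup tV(t)\le M^{-2}$ for every $M$, and (b) holds.

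\emph{Statement 2.} Suppose that $\abs{h'}\le M$ near $0$ for some $M>0$. Since $\liminf h=0$, the mean value theorem gives $h(t)\le Mt$ there. Hence $\liminf tV(t)\ge M^{-2}$, and (b) fails.
\end{proof}

\section*{Summary}
Suppose that at every singular endpoint
\begin{itemize}
\item $K$ stays away from zero, and
\item $\abs{p'}/p\to\infty$.
\end{itemize}
Then $\D$ is self-adjoint, and its spectrum consists of simple eigenvalues $0=\lambda_0<\lambda_1<\dots$ tending to infinity. The $i$th harmonic has delta value $\lambda_i$ and exactly $i$ zeros, which interlace with its stationary points (Corollary \ref{cor:simple} and Theorem \ref{thm:zeros}). The same holds if instead $\abs Q\to\infty$ at the singular endpoints (Theorem \ref{thm:main}).

This is the conclusion summarized in \cite{RW}. Their further hypotheses, namely bounds on $K$ and $K'$, limits of $p$ and $p'$, and finite delta values, are not needed for it. Discreteness comes from the dilation estimate in Lemma \ref{lem:pin}, a dimension count and the mean value theorem.

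\end{document}
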